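\documentclass[11pt]{article}

\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{color}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lcm}{lcm}
\definecolor{shade}{rgb}{0.93,0.93,0.93}
\newcommand{\statement}[1]{\par\medskip\noindent
  \fcolorbox{black}{shade}{\parbox{0.98\textwidth}{#1}}\par\medskip}

\title{\bf Subzero completion of block diagonal matrices:\\ optimal bounds on the latent rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study the least rank of a real matrix whose positive part is a given nonnegative block diagonal matrix. For blocks of size at most $m\times n$, with $m\le n$, Saul, Huang, Bollweg, Soules and Halikias showed that rank $3m$ suffices, however many blocks there are. We determine the optimal bound for every block size and every number of blocks. With at least three blocks and $m\ge2$, it equals $m$ if $n<2^m-2$ and $m+1$ otherwise. We also give bounds that do not involve the sizes of the blocks. The whole matrix needs at most two more dimensions than its hardest block, and two are sometimes necessary. More precisely, whenever the required rank exceeds three, it lies between the largest and the third largest values of an invariant of the individual blocks, which we call the bordered rank. As applications, we obtain an exact formula for the sign rank of a direct sum, and we show that the $n\times n$ matrix with elements $\log\gcd(i,j)$ needs rank exactly $\Pi(n/2)+1$, where $\Pi$ counts prime powers. The previous bounds for this matrix differed asymptotically by a factor of two.
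\end{abstract}

\section{Introduction}

Many large matrices are sparse because their rows and columns fall into groups that hardly interact. A network may split into connected components, and a collection of images may split into clusters whose members resemble only one another. In the idealized case the matrix is block diagonal. Linear methods gain little from this structure, since the ranks of the blocks add up.

The picture changes if zeros may be replaced by negative numbers. A real matrix $\mat L$ is called a \textit{subzero completion} of a nonnegative matrix $\mat S$ if $\mat S=\max(0,\mat L)$ elementwise~\cite{source}. Such decompositions have been used for compression and manifold learning~\cite{saul-nmd,saul-geo}, and several algorithms are available to search for them~\cite{seraghiti,gillis,source}. We write $\rho(\mat S)$ for the least rank of a subzero completion and call it the \textit{subzero rank} of $\mat S$.

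Saul \textit{et al}~\cite[Proposition 6]{source} proved that the subzero rank of a block diagonal matrix stays bounded as the number of blocks grows. If every block has at most $m$ rows and $n$ columns, then
\begin{equation}
\rho(\mat S)\ \le\ 3\min(m,n).
\label{eq:old}
\end{equation}
They also observed that a positive block of full rank forces $\rho(\mat S)\ge\min(m,n)$. A factor of three separates these estimates. Moreover, eq.~\eqref{eq:old} takes no advantage of blocks that are large but have low subzero rank themselves.

In this paper we address both issues. First, we replace eq.~\eqref{eq:old} by the best possible bound for all sizes and numbers of blocks (Theorem~\ref{thm:size}). For $2\le m\le n$ and three or more blocks, it reads
\begin{equation}
\rho(\mat S)\ \le\
\begin{cases}
m & \text{if } n<2^m-2,\\
m+1 & \text{if } n\ge 2^m-2.
\end{cases}
\label{eq:new}
\end{equation}
Thus any number of square blocks of order $m\ge3$ can be encoded in the rank that a single such block may already require. Second, we derive eq.~\eqref{eq:new} from upper and lower bounds that hold for each individual matrix (Theorem~\ref{thm:main}). They imply that if $r$ is the largest subzero rank of a block, then $r\le\rho(\mat S)\le r+2$, and the value $r+2$ occurs for every $r\ge1$. The same tools give the exact subzero rank of the matrix of logarithms of greatest common divisors, which was determined in~\cite{source} up to an asymptotic factor of two (Theorem~\ref{thm:gcd}).

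We proceed as follows. Section~\ref{sec:geometry} introduces the bordered rank and interprets it through Euclidean distances. Section~\ref{sec:blocks} proves the bounds for block diagonal matrices and shows that they are attained. Section~\ref{sec:apps} contains the two applications. Section~\ref{sec:related} reviews the earlier work on which we draw, and Section~\ref{sec:discuss} closes with some open questions.

\section{Geometric constructions}
\label{sec:geometry}

Our plan is to describe each block by distances between points. Distances are unchanged by translations, so the blocks can then be moved far apart inside one space. In this section we identify exactly which low-rank matrices admit such a description.

\subsection{Borders and distances}

The relevant condition concerns one extra row vector and one extra column vector. Throughout, all matrices have at least one row and one column.

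\statement{
\begin{definition}
A \textup{bordered factorization} of a real matrix $\mat L$ in $\mathbb R^D$ consists of vectors $\vec a_i,\vec b_j,\vec e,\vec f\in\mathbb R^D$ such that, for all rows $i$ and columns $j$,
\begin{equation}
L_{ij}=\vec a_i\cdot\vec b_j,\qquad \vec a_i\cdot\vec f>0,\qquad \vec e\cdot\vec b_j>0,\qquad \vec e\cdot\vec f=0.
\label{eq:border}
\end{equation}
The \textup{bordered rank} $\sigma(\mat S)$ of a nonnegative matrix $\mat S$ is the least $D$ for which some subzero completion of $\mat S$ has a bordered factorization in $\mathbb R^D$.
\end{definition}}

In matrix terms, we append to $\mat L$ a positive row and a positive column that meet in a zero, and we ask that the result have rank at most $D$. Since $\vec e$ and $\vec f$ are nonzero and orthogonal, we always have $D\ge2$. Padding with zeros turns a bordered factorization into one in any higher dimension. Both $\rho$ and $\sigma$ are invariant under transposition, and neither increases when we pass to a submatrix. The next result gives the border its geometric meaning.

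\statement{
\begin{proposition}
\label{prop:distance}
Let $d\ge0$. A real matrix $\mat L$ has a bordered factorization in $\mathbb R^{d+2}$ if and only if there are points $\vec x_i,\vec y_j\in\mathbb R^d$, offsets $g_i,h_j\in\mathbb R$, and weights $u_i,v_j>0$ such that
\begin{equation}
L_{ij}=u_iv_j\left(g_i+h_j-\|\vec x_i-\vec y_j\|^2\right).
\label{eq:distance}
\end{equation}
\end{proposition}}

\begin{proof}
The right side of eq.~\eqref{eq:distance} is the inner product of
\begin{equation}
\vec a_i=u_i\left(1,\ \vec x_i,\ g_i-\|\vec x_i\|^2\right)
\quad\text{and}\quad
\vec b_j=v_j\left(h_j-\|\vec y_j\|^2,\ 2\vec y_j,\ 1\right).
\label{eq:lift}
\end{equation}
These vectors satisfy eq.~\eqref{eq:border} when $\vec f$ is the first coordinate vector and $\vec e$ is the last.

Conversely, take any bordered factorization. After normalizing $\vec e$ and $\vec f$ and applying one orthogonal transformation to all the vectors, we may assume that $\vec f$ and $\vec e$ are the first and last coordinate vectors. Then each $\vec a_i$ has a positive first coordinate $u_i$, and each $\vec b_j$ has a positive last coordinate $v_j$. Hence eq.~\eqref{eq:lift} can be solved for $\vec x_i,g_i,\vec y_j,h_j$.
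\end{proof}

Appending a zero row to $\mat S$ changes neither its rank nor its subzero rank. It does not change the bordered rank either, because in eq.~\eqref{eq:distance} the new row can be given a very negative offset. The same holds for columns. We may therefore add or delete zero rows and columns of a nonzero matrix at will. We now compare the three notions of rank.

\statement{
\begin{proposition}
\label{prop:compare}
Every nonzero nonnegative matrix $\mat S$ satisfies
\[
\rho(\mat S)\le\sigma(\mat S)\le\rho(\mat S)+2
\qquad\text{and}\qquad
\sigma(\mat S)\le\rank(\mat S)+1.
\]
\end{proposition}}

\begin{proof}
The first inequality is immediate. For the second, factor an optimal completion as $\vec a_i\cdot\vec b_j$ in dimension $\rho(\mat S)$. The vectors $(\vec a_i,1,0)$ and $(\vec b_j,0,1)$ have the same inner products, and they are bordered by $\vec f=(\vec 0,1,0)$ and $\vec e=(\vec 0,0,1)$.

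For the third, delete all zero rows and columns and write $S_{ij}=\vec a_i\cdot\vec b_j$ in dimension $\rank(\mat S)$. Put $\vec e_0=\sum_i\vec a_i$ and $\vec f_0=\sum_j\vec b_j$. The numbers $\vec a_i\cdot\vec f_0$ and $\vec e_0\cdot\vec b_j$ are the row and column sums of $\mat S$, so they are positive. Thus $(\vec a_i,0)$ and $(\vec b_j,0)$ are bordered by $\vec e=(\vec e_0,1)$ and $\vec f=(\vec f_0,-\vec e_0\cdot\vec f_0)$.
\end{proof}

\subsection{Translating the blocks}

Matrices with bordered factorizations can be combined at no cost in rank, provided that there is at least one direction in which to move their points.

\statement{
\begin{lemma}
\label{lem:translate}
Let $D\ge3$, and let $\mat L_1,\dots,\mat L_k$ be real matrices of arbitrary sizes, each with a bordered factorization in $\mathbb R^D$. Then there is a matrix of rank at most $D$ whose diagonal blocks are $\mat L_1,\dots,\mat L_k$ and whose remaining elements are all strictly negative.
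\end{lemma}}

\begin{proof}
Write each block in the form of eq.~\eqref{eq:distance} with $d=D-2\ge1$. Fix a unit vector $\vec\xi\in\mathbb R^d$ and a number
\[
T>\max_{i,j}\left(\|\vec x_i-\vec y_j\|+|g_i+h_j|^{1/2}\right),
\]
where $i$ and $j$ range over the rows and columns of all blocks. Add $bT\vec\xi$ to all the points of the $b$th block, and use eq.~\eqref{eq:distance} with the translated points to define $L_{ij}$ for every pair $(i,j)$. By eq.~\eqref{eq:lift}, this matrix has rank at most $D$. Its diagonal blocks are the given ones. If $i$ and $j$ belong to different blocks, their translated points are at distance at least $T-\|\vec x_i-\vec y_j\|>|g_i+h_j|^{1/2}$, and so $L_{ij}<0$.
\end{proof}

\section{Block diagonal matrices}
\label{sec:blocks}

We write $\mat S_1\oplus\cdots\oplus\mat S_k$ for the block diagonal matrix with the nonnegative, possibly rectangular blocks $\mat S_1,\dots,\mat S_k$. A zero block contributes only zero rows and columns, so we assume that every block is nonzero. We first treat arbitrary blocks, then compute the bordered rank in two examples, and finally solve the extremal problem for blocks of prescribed size.

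\subsection{Upper and lower bounds}

Lemma~\ref{lem:translate} shows that borders are sufficient. To see why they are also needed, we try to build a border for one block out of the vectors that represent the others. The next lemma shows that this attempt can fail in only two ways, each of which is costly in rank.

\statement{
\begin{lemma}
\label{lem:lower}
For any nonzero nonnegative matrices $\mat S$ and $\mat T$,
\[
\rho(\mat S\oplus\mat T)\ \ge\ \min\big\{\sigma(\mat S),\ \rho(\mat T)+1,\ \rank(\mat T)\big\}.
\]
\end{lemma}}

\begin{proof}
We may assume that $\mat S$ has no zero rows or columns. Let $D=\rho(\mat S\oplus\mat T)$, and factor an optimal completion as $L_{ij}=\vec a_i\cdot\vec b_j$ in $\mathbb R^D$. Let $I$ and $J$ index the rows and columns of $\mat T$, and let $\mat K$ be the submatrix of $\mat L$ on $I\times J$. Then $\mat K$ is a subzero completion of $\mat T$.

If $\rank(\mat K)<D$, then $D\ge\rho(\mat T)+1$. If $\mat K$ has no negative element, then $\mat K=\mat T$ and $D\ge\rank(\mat T)$. It remains to show that $D\ge\sigma(\mat S)$ when $\mat K$ has rank $D$ and contains a negative element.

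As $\mat T$ is nonzero, $\mat K$ also contains a positive element. Consider $\vec p^\top\mat K\vec q$ as a function of strictly positive vectors $\vec p$ and $\vec q$. By concentrating their weight on a single row and column, we see that it takes both signs. Its domain is connected, so it vanishes at some strictly positive pair $(\vec p,\vec q)$. Set
\[
\vec e=-\sum_{i\in I}p_i\vec a_i,\qquad \vec f=-\sum_{j\in J}q_j\vec b_j,
\]
so that $\vec e\cdot\vec f=\vec p^\top\mat K\vec q=0$. Now let $i$ be a row of $\mat S$. Then $\vec a_i\ne\vec 0$, and $\vec a_i\cdot\vec b_j\le0$ for all $j\in J$. Since $\rank(\mat K)=D$, the vectors $\{\vec b_j\}_{j\in J}$ span $\mathbb R^D$, so at least one of these inequalities is strict. Hence $\vec a_i\cdot\vec f>0$. Exchanging rows and columns gives $\vec e\cdot\vec b_j>0$ for every column $j$ of $\mat S$. We have found a bordered factorization in $\mathbb R^D$ of a completion of $\mat S$.
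\end{proof}

Two applications of this lemma, together with Lemma~\ref{lem:translate}, yield our general result.

\statement{
\begin{theorem}
\label{thm:main}
Let $\mat S=\mat S_1\oplus\cdots\oplus\mat S_k$, with the blocks ordered so that their bordered ranks $\sigma_b=\sigma(\mat S_b)$ satisfy $\sigma_1\ge\cdots\ge\sigma_k$. Then
\begin{equation}
\max\{\sigma_1-2,\ \sigma_2-1,\ \sigma_3\}\ \le\ \rho(\mat S)\ \le\ \max\{3,\sigma_1\},
\label{eq:main}
\end{equation}
where terms with an index greater than $k$ are omitted. In particular, if $\sigma_1=\sigma_3\ge3$, then $\rho(\mat S)=\sigma_1$.
\end{theorem}}

\begin{proof}
Each block has a completion with a bordered factorization in dimension $\max\{3,\sigma_1\}$. Lemma~\ref{lem:translate} joins these into a completion of $\mat S$, which proves the upper bound.

For the lower bounds, Proposition~\ref{prop:compare} gives $\rho(\mat S_b)\ge\sigma_b-2$ and $\rank(\mat S_b)\ge\sigma_b-1$ for every $b$. In particular, $\rho(\mat S)\ge\rho(\mat S_1)\ge\sigma_1-2$. For $b<c$, Lemma~\ref{lem:lower} gives
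\begin{equation}
\rho(\mat S_b\oplus\mat S_c)\ \ge\ \min\{\sigma_b,\ \rho(\mat S_c)+1,\ \rank(\mat S_c)\}\ \ge\ \sigma_c-1,
\label{eq:two}
\end{equation}
so $\rho(\mat S)\ge\sigma_2-1$. Finally, let $\mat T=\mat S_2\oplus\mat S_3$. By eq.~\eqref{eq:two} we have $\rho(\mat T)+1\ge\sigma_3$, and since $\mat S_2$ is nonzero we have $\rank(\mat T)\ge1+\rank(\mat S_3)\ge\sigma_3$. A second use of Lemma~\ref{lem:lower} shows that $\rho(\mat S)\ge\rho(\mat S_1\oplus\mat T)\ge\sigma_3$.
\end{proof}

The theorem shows that the bordered rank is intrinsic to the problem: whenever it is at least three, it is the subzero rank of three or more copies of the block. Substituting Proposition~\ref{prop:compare} into eq.~\eqref{eq:main} gives bounds in more familiar terms.

\statement{
\begin{corollary}
\label{cor:additive}
Let $\mat S=\mat S_1\oplus\cdots\oplus\mat S_k$, and put $r=\max_b\rho(\mat S_b)$ and $s=\max_b\rank(\mat S_b)$. Then
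\[
r\le\rho(\mat S)\le r+2\qquad\text{and}\qquad\rho(\mat S)\le\max\{3,s+1\}.
\]
\end{corollary}}

These bounds are independent of the sizes and shapes of the blocks. For instance, they give rank three for any mixture of blocks with two rows and blocks with two columns, a case in which the right side of eq.~\eqref{eq:old} can be arbitrarily large.

\subsection{Example: facets of the hypercube}

A single family of blocks attains every bound in eq.~\eqref{eq:main} and Corollary~\ref{cor:additive}. For $r\ge1$, let $\mat C_r$ be the matrix whose rows are indexed by pairs $(i,s)\in\{1,\dots,r\}\times\{\pm1\}$, whose columns are indexed by vectors $\vec z\in\{\pm1\}^r$, and whose elements are
\begin{equation}
(\mat C_r)_{(i,s),\vec z}=\max(0,sz_i)=\tfrac12(1+sz_i).
\label{eq:cube}
\end{equation}
It records which vertices of the $r$-dimensional cube lie on which facets. Note that $\mat C_1$ is the identity matrix $\mat I_2$.

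\statement{
\begin{proposition}
\label{prop:cube}
For every $r\ge1$ we have $\rho(\mat C_r)=r$, $\rank(\mat C_r)=r+1$, and $\sigma(\mat C_r)=r+2$. The direct sum of $k$ copies of $\mat C_r$ has subzero rank $r+1$ if $k=2$, and $r+2$ if $k\ge3$.
\end{proposition}}

\begin{proof}
The two expressions in eq.~\eqref{eq:cube} give $\rho(\mat C_r)\le r$ and $\rank(\mat C_r)\le r+1$. By Proposition~\ref{prop:compare}, the first three claims will follow once we show that $\sigma(\mat C_r)\ge r+2$.

Suppose that a completion has the form of eq.~\eqref{eq:distance} with $d<r$. For $1\le i\le r$, the function
\[
\phi_i(\vec y)=\left(g_{(i,1)}-\|\vec x_{(i,1)}-\vec y\|^2\right)-\left(g_{(i,-1)}-\|\vec x_{(i,-1)}-\vec y\|^2\right)
\]
is affine on $\mathbb R^d$. In column $\vec z$, the completion is positive in row $(i,z_i)$ and nonpositive in row $(i,-z_i)$. Hence $z_i\phi_i(\vec y_{\vec z})>0$. Since $d<r$, there is a nonzero vector $\vec c\in\mathbb R^r$ for which $\sum_ic_i\phi_i$ is constant. Choose $\vec z$ with $c_iz_i\ge0$ for all $i$. Then $\sum_ic_i\phi_i$ is positive at $\vec y_{\vec z}$ and negative at $\vec y_{-\vec z}$, a contradiction.

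Theorem~\ref{thm:main} now gives the value for $k\ge3$ and the lower bound for $k=2$. The matching upper bound for $k=2$ comes from the completion $\left[\begin{smallmatrix}\mat C_r&-\mat C_r\\-\mat C_r&\mat C_r\end{smallmatrix}\right]$, which has rank $r+1$.
\end{proof}

\subsection{Example: positive blocks}

At the other extreme are blocks without any zeros. Such a block appears unchanged in every completion, so its rank is a lower bound on the subzero rank~\cite[Proposition 3]{source}. This bound turns out to be exact.

\statement{
\begin{proposition}
\label{prop:positive}
A matrix of rank $r\ge2$ with strictly positive elements has bordered rank $r$. Consequently, if all the blocks of $\mat S=\mat S_1\oplus\cdots\oplus\mat S_k$ are strictly positive and at least one has rank three or more, then $\rho(\mat S)=\max_b\rank(\mat S_b)$.
\end{proposition}}

\begin{proof}
Let $\mat P$ be positive of rank $r\ge2$. It is its own only completion, so $\sigma(\mat P)\ge r$. Write $P_{ij}=\vec a_i\cdot\vec b_j$ in $\mathbb R^r$, and order the columns so that $\vec b_1$ and $\vec b_2$ are linearly independent. Let $t=\min_iP_{i2}/P_{i1}$, attained in row $i_0$, and put $\vec w=\vec b_2-t\vec b_1\ne\vec 0$. Then $\vec a_i\cdot\vec w\ge0$ for all $i$, with equality for $i=i_0$.

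For small $\varepsilon>0$, the vector $\vec e=\vec a_{i_0}-\varepsilon\vec w$ satisfies $\vec e\cdot\vec b_j>0$ for all $j$, and $\vec e\cdot\vec w=-\varepsilon\|\vec w\|^2$. Therefore
\[
\vec f=\vec w+\frac{\varepsilon\|\vec w\|^2}{\vec e\cdot\vec b_1}\,\vec b_1
\]
satisfies $\vec e\cdot\vec f=0$ and $\vec a_i\cdot\vec f>0$ for all $i$. This proves the first claim. The second follows from Theorem~\ref{thm:main}, since blocks of rank one have bordered rank two by Proposition~\ref{prop:compare}.
\end{proof}

\subsection{Blocks of prescribed size}

We now return to eq.~\eqref{eq:old}. By Proposition~\ref{prop:compare}, a block with $m$ rows has bordered rank at most $m+1$. Whether it needs the last of these dimensions depends only on the pattern of its zeros. The \textit{support} of a column is the set of rows in which it is positive.

\statement{
\begin{lemma}
\label{lem:support}
Let $\mat S$ be a nonzero nonnegative matrix with $m\ge2$ rows. If every nonempty proper subset of the rows is the support of some column, then $\sigma(\mat S)=m+1$. Otherwise $\sigma(\mat S)\le m$.
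\end{lemma}}

\begin{proof}
Suppose first that all these supports occur. We must rule out a completion $\mat L$ of the form of eq.~\eqref{eq:distance} with $d=m-2$. In that dimension the points $\vec x_1,\dots,\vec x_m$ are affinely dependent, so there is a nonzero $\vec c$ with $\sum_ic_i=0$ and $\sum_ic_i\vec x_i=\vec 0$. Then
\begin{equation}
\sum_i c_i\,\frac{L_{ij}}{u_iv_j}=\sum_ic_i\left(g_i-\|\vec x_i\|^2\right)
\label{eq:radon}
\end{equation}
does not depend on $j$. The sets $\{i:c_i>0\}$ and $\{i:c_i<0\}$ are nonempty and proper. The left side of eq.~\eqref{eq:radon} is positive for a column whose support is the first set, and negative for a column whose support is the second. This is a contradiction.

Suppose next that a nonempty proper subset $N$ is not the support of any column. For $\varepsilon>0$, define $\vec e,\vec f\in\mathbb R^m$ by
\[
(e_i,f_i)=
\begin{cases}
\left(-\varepsilon,\ \frac1{\varepsilon|N|}\right)&\text{if } i\in N,\\[0.5ex]
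\left(1,\ \frac1{m-|N|}\right)&\text{if } i\notin N.
\end{cases}
\]
Let the $\vec a_i$ be the coordinate vectors of $\mathbb R^m$. Then $\vec e\cdot\vec f=0$ and $\vec a_i\cdot\vec f>0$. It remains to complete each column of $\mat S$ to a vector $\vec b_j$ with $\vec e\cdot\vec b_j>0$.

If the support of column $j$ contains $N$, then it also contains a row outside $N$. We leave all such columns unchanged, and we fix $\varepsilon$ so small that they have positive inner products with $\vec e$. Every other column has a zero in some row of $N$. Replacing this zero by $-M$ increases its inner product with $\vec e$ by $\varepsilon M$, and for large $M$ the inner product becomes positive.
\end{proof}

Let $R_k(m,n)$ denote the largest subzero rank of a block diagonal matrix with $k$ blocks, each having at most $m$ rows and at most $n$ columns. In this notation, eq.~\eqref{eq:old} says that $R_k(m,n)\le3\min(m,n)$. By transposition it is enough to consider $m\le n$.

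\statement{
\begin{theorem}
\label{thm:size}
Let $1\le m\le n$. If $k\ge3$ and $m\ge2$, then
\[
R_k(m,n)=
\begin{cases}
m&\text{if } n<2^m-2,\\
m+1&\text{if } n\ge2^m-2.
\end{cases}
\]
The remaining values are $R_k(m,n)=m$ for $k\le2$, $R_k(1,n)=2$ for $k\in\{3,4\}$, and $R_k(1,n)=3$ for $k\ge5$.
\end{theorem}}

\begin{proof}
A positive invertible $m\times m$ block shows that $R_k(m,n)\ge m$ in all cases. For the upper bounds we pad each block with zero rows until it has exactly $m$ rows.

Let $k\ge3$ and $m\ge2$. If $n<2^m-2$, then $m\ge3$, because $n\ge m$. No block has enough columns to display all $2^m-2$ nonempty proper supports, so every block has bordered rank at most $m$ by Lemma~\ref{lem:support}. Theorem~\ref{thm:main} then gives $\rho(\mat S)\le m$. If $n\ge2^m-2$, the same two results give $\rho(\mat S)\le m+1$, with equality when three of the blocks display all these supports.

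The case $k=1$ is trivial. For $k=2$ we use the completion $\left[\begin{smallmatrix}\mat S_1&-\mat S_2\\-\mat S_1&\mat S_2\end{smallmatrix}\right]$ from~\cite{source}, which has rank at most $m$.

Finally, let $m=1$. Apart from zero columns, $\mat S$ arises from the identity matrix $\mat I_k$ by repeating columns and scaling them by positive numbers, so $\rho(\mat S)=\rho(\mat I_k)$. A positive $1\times1$ block has bordered rank two, and Theorem~\ref{thm:main} gives $2\le\rho(\mat I_k)\le3$ for $k\ge3$. Proposition~\ref{prop:cube} with $r=1$ gives $\rho(\mat I_4)=2$, and hence $\rho(\mat I_3)=2$; it also gives $\sigma(\mat I_2)=3$. By Lemma~\ref{lem:lower},
\[
\rho(\mat I_5)\ge\min\{\sigma(\mat I_2),\ \rho(\mat I_3)+1,\ \rank(\mat I_3)\}=3,
\]
so $\rho(\mat I_k)=3$ for all $k\ge5$.
\end{proof}

As an illustration, take a graph with nonnegative edge weights whose connected components have at most $m\ge3$ nodes. Its signless Laplacian has a subzero completion of rank at most $m$. This cannot be improved if one component is an unweighted complete graph on $m$ nodes, since the corresponding block is positive and invertible.

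\section{Applications}
\label{sec:apps}

In this section we apply these ideas to a matrix from number theory and to the sign rank of Boolean matrices. In both cases the answer is exact.

\subsection{Greatest common divisors}

Let $\mat G_n$ be the $n\times n$ matrix with elements $\log\gcd(i,j)$, where logarithms are natural. Let $\pi(x)$ and $\Pi(x)$ count, respectively, the primes and the prime powers $p^a$ (with $a\ge1$) that do not exceed $x$. Saul \textit{et al}~\cite[Propositions 7 and 8]{source} proposed $\mat G_n$ as a matrix that resists subzero completion, and they proved that
\[
\pi(n/2)\ \le\ \rho(\mat G_n)\ \le\ \rank(\mat G_n)=\Pi(n).
\]
The ratio of the two bounds tends to two. Block structure enters because every prime in $(n/2,n]$ forms a $1\times1$ block of its own. To absorb all these blocks for free, we will construct a border for the rest of the matrix.

The higher odd prime powers in $(n/2,n]$ need separate treatment. Define
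\begin{align*}
P&=\{\text{odd prime powers}\le n/2\}\ \cup\ \{2^a\le n: a\ge1\},\\
Q&=\{p^a\in(n/2,n]:\ p\text{ an odd prime},\ a\ge2\}.
\end{align*}
For $n\ge2$ we have $|P|=\Pi(n/2)+1$, since exactly one power of two lies in $(n/2,n]$. Distinct elements of $Q$ are powers of distinct primes. The next lemma assigns to each of them an element of $P$ whose coordinate it can borrow.

\statement{
\begin{lemma}
\label{lem:borrow}
There is an injection $\ell:Q\to P\setminus\{2,4\}$ such that, for each $q=p^a\in Q$, the number $\ell(q)$ is coprime to $p$ and satisfies $\ell(q)>n/p\ge p$.
\end{lemma}}

\begin{proof}
The inequality $n/p\ge p$ holds because $p^2\le q\le n$. If $Q$ contains a power of three, then $n\ge9$. We send this element to the power of two in $(n/2,n]$, which is at least eight.

Suppose that $t\ge1$ elements of $Q$ are powers of primes $p\ge5$. We use the following bound of Sondow~\cite[Theorem 2]{sondow}: for every integer $t\ge1$ and every real $x\ge4t\log(4t)$, the interval $(x/2,x]$ contains at least $t$ primes. Our $t$ primes are at least five and coprime to six, so the largest is at least $3t+1$. Using $\log(4t)\le t+0.4$, we get
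\[
n/2\ \ge\ (3t+1)^2/2\ \ge\ 4t^2+1.6t\ \ge\ 4t\log(4t).
\]
Hence $(n/4,n/2]$ contains at least $t$ primes, and we assign distinct ones to these $t$ elements. For each relevant $p\ge5$, the assigned prime exceeds $n/4>n/p\ge p$. It is therefore odd, belongs to $P$, and differs from $p$.
\end{proof}

\statement{
\begin{theorem}
\label{thm:gcd}
For every $n\ge2$, the matrix with elements $\log\gcd(i,j)$ has subzero rank $\rho(\mat G_n)=\Pi(n/2)+1$.
\end{theorem}}

\begin{proof}
Write $\Lambda(p^a)=\log p$, and let $\{\vec\delta_q\}_{q\in P}$ be the coordinate vectors of $\mathbb R^P$. For $1\le i\le n$, put
\[
\vec w_i=\sum_{q\in P,\ q\mid i}\sqrt{\Lambda(q)}\ \vec\delta_q .
\]
The number $\log\gcd(i,j)$ is the sum of $\Lambda(q)$ over all prime powers $q$ that divide both $i$ and $j$. A prime power $q\le n$ outside $P$ is odd and exceeds $n/2$, so it divides no index but itself. Therefore
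\begin{equation}
\vec w_i\cdot\vec w_j=\log\gcd(i,j),
\label{eq:gram}
\end{equation}
except when $i=j$ is an odd prime power in $(n/2,n]$. In that case the left side falls short by $\Lambda(i)$.

\textit{Lower bound.} The even rows and columns of $\mat G_n$ form a positive submatrix. By eq.~\eqref{eq:gram}, it is the Gram matrix of the vectors $\vec w_i$ with $i$ even. For each $q\in P$, the even index $i=\lcm(2,q)$ is at most $n$, and $q$ is the largest element of $P$ at which $\vec w_i$ is nonzero. These $|P|$ vectors are thus linearly independent. Every completion contains this Gram matrix, so $\rho(\mat G_n)\ge|P|$.

\textit{Completing the main block.} Assume $n\ge6$, so that $\{2,3,4\}\subseteq P$. Remove the index $1$, whose row and column vanish, and the primes in $(n/2,n]$, which form $1\times1$ blocks. Let $V$ be the set of remaining indices and $\mat H$ the block on $V\times V$. With $\ell$ as in Lemma~\ref{lem:borrow}, define
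\[
\vec z_i=\vec w_i\quad(i\in V\setminus Q),
\qquad
\vec z_q=\vec w_q-\sqrt{\Lambda(q)}\ \vec\delta_{\ell(q)}\quad(q\in Q).
\]
We claim that the Gram matrix of these vectors is a subzero completion of $\mat H$. Pairs of indices outside $Q$ are covered by eq.~\eqref{eq:gram}. So fix $q=p^a\in Q$ and $j\in V$, and distinguish three cases.
\begin{itemize}
\item Suppose $j=q$. As $\ell(q)\nmid q$, we have $\|\vec z_q\|^2=\|\vec w_q\|^2+\Lambda(q)=\log q$.
\item Suppose $j\ne q$ and $p\mid j$. Then $j\notin Q$. Also $\ell(q)\nmid j$, since otherwise $j$ would be a multiple of $p\,\ell(q)>n$. Hence $\vec z_q\cdot\vec z_j=\vec w_q\cdot\vec w_j=\log\gcd(q,j)$.
\item Suppose $p\nmid j$. Then $H_{qj}=\vec w_q\cdot\vec w_j=0$. The vectors $\vec w_q$ and $\vec w_j$ are nonnegative, and if $j\in Q$, then $\vec\delta_{\ell(q)}\cdot\vec\delta_{\ell(j)}=0$ because $\ell$ is injective. Every term in the expansion of $\vec z_q\cdot\vec z_j$ is therefore nonpositive.
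\end{itemize}
This proves the claim.

\textit{Bordering the main block.} Let $\vec\gamma=\sum_{q\in P}\vec\delta_q/q$. Every $i\in V$ has a prime factor in $P$, so $\vec\gamma\cdot\vec w_i>0$. For $q=p^a\in Q$, we have $p\in P$ and $\ell(q)>p$, which gives
\[
\vec\gamma\cdot\vec z_q\ \ge\ \sqrt{\log p}\,\left(\frac1p-\frac1{\ell(q)}\right)\ >\ 0.
\]
Thus $\vec\gamma\cdot\vec z_i>0$ for all $i\in V$. In addition, $\vec z_i\cdot\vec\delta_2\ge\vec z_i\cdot\vec\delta_4\ge0$, because $\ell$ avoids $2$ and $4$, every multiple of four is even, and $\Lambda(2)=\Lambda(4)$. It follows that for every $t>0$ the vectors
\[
\vec e=\vec\delta_2-\vec\delta_4+t\vec\gamma,\qquad\vec f=\vec\delta_4+t\vec\gamma
\]
have positive inner products with all the $\vec z_i$. The product $\vec e\cdot\vec f$ equals $-1$ at $t=0$ and tends to $+\infty$ with $t$, so it vanishes for some $t>0$. Hence $\sigma(\mat H)\le|P|$. The $1\times1$ blocks have bordered rank two, and $|P|\ge3$. Theorem~\ref{thm:main} now gives $\rho(\mat G_n)\le|P|$.

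\textit{Small cases.} For $n\le5$ we give completions of rank $|P|$ directly, as Gram matrices with $\vec z_1=\vec 0$. For $n\in\{2,3\}$, use the scalars $z_2=\sqrt{\log2}$ and $z_3=-\sqrt{\log3}$. For $n\in\{4,5\}$, use
\[
\vec z_2=\sqrt{\log2}\,(1,0),\quad
\vec z_3=\sqrt{\log3}\,(0,-1),\quad
\vec z_4=\sqrt{\log2}\,(1,1),\quad
\vec z_5=\sqrt{\tfrac12\log5}\,(-1,1).\qedhere
\]
\end{proof}

\subsection{Strict completions and sign rank}

The two sides of eq.~\eqref{eq:main} need not agree, and the upper bound need not be attained. For example, $\mat C_r\oplus[1]\oplus[1]$ has $\sigma_1=r+2$, whereas its subzero rank is at most $\rho(\mat C_r)+\rho(\mat I_2)=r+1$. This completion saves a dimension by leaving exact zeros between the blocks. If such zeros are forbidden, then Lemma~\ref{lem:translate} has a converse.

\statement{
\begin{lemma}
\label{lem:strict}
Let $\mat L$ be a real matrix of rank at most $D$ with $k\ge3$ diagonal blocks. Suppose that each diagonal block contains a positive element and that all elements outside these blocks are strictly negative. Then each diagonal block has a bordered factorization in $\mathbb R^D$.
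\end{lemma}}

\begin{proof}
Write $L_{ij}=\vec a_i\cdot\vec b_j$ in $\mathbb R^D$ and fix a block. Choose a positive element $\vec a'\cdot\vec b'$ in a second block and a row vector $\vec a''$ in a third, so that $\vec a''\cdot\vec b'<0$. Put
\[
\vec f=-\vec b',\qquad\vec e=(\vec a''\cdot\vec b')\,\vec a'-(\vec a'\cdot\vec b')\,\vec a''.
\]
Then $\vec e\cdot\vec f=0$, and $\vec a_i\cdot\vec f>0$ for every row of the fixed block. For every column of that block, both $\vec a'\cdot\vec b_j$ and $\vec a''\cdot\vec b_j$ are negative, as are both coefficients in $\vec e$. Hence $\vec e\cdot\vec b_j>0$.
\end{proof}

Thus, in the setting of Theorem~\ref{thm:main} with $k\ge3$ and $\sigma_1\ge3$, the least rank of a completion that is strictly negative outside the blocks is exactly $\sigma_1$.

Strictness is built into the \textit{sign rank} of a Boolean matrix $\mat S$. This number, denoted $\rank_\pm(\mat S)$, is the least rank of a real matrix that is positive where $\mat S$ is one and negative where $\mat S$ is zero. We can therefore express the sign rank of a direct sum through one block at a time.

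\statement{
\begin{corollary}
\label{cor:sign}
If $k\ge4$ and $\mat S_1,\dots,\mat S_k$ are nonzero Boolean matrices, then
\[
\rank_\pm(\mat S_1\oplus\cdots\oplus\mat S_k)=\max\Big\{3,\ \max_b\,\rank_\pm(\mat S_b\oplus\mat I_2)\Big\}.
\]
\end{corollary}}

\begin{proof}
Let $D$ denote the right side. Regard $\mat S_b\oplus\mat I_2$ as having three blocks, and apply Lemma~\ref{lem:strict} to a sign representation of rank at most $D$. We obtain a sign representation of $\mat S_b$ with a bordered factorization in $\mathbb R^D$. Lemma~\ref{lem:translate} combines these into a sign representation of the direct sum with rank at most $D$.

Conversely, up to permutations the direct sum contains each $\mat S_b\oplus\mat I_2$, as well as $\mat I_4$. It remains to recall why $\rank_\pm(\mat I_4)\ge3$. Otherwise, Lemma~\ref{lem:strict} applied to $\mat I_2\oplus[1]\oplus[1]$ would represent the signs of $\mat I_2$ by eq.~\eqref{eq:distance} with $d=0$. The sum $g_1+g_2+h_1+h_2$ would then be positive by the diagonal elements and negative by the off-diagonal ones.
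\end{proof}

\section{Related work}
\label{sec:related}

The decomposition $\mat S\approx\max(0,\mat L)$ was developed as a model of sparse data by Saul~\cite{saul-nmd,saul-geo}. It is also known as ReLU matrix decomposition, and much of the later literature concerns algorithms for fitting it~\cite{seraghiti,gillis}. The closest work to ours is that of Saul \textit{et al}~\cite{source}, from which we take the block diagonal problem, the matrix $\mat G_n$, and the use of positive submatrices for lower bounds. Their proof of eq.~\eqref{eq:old} forms a Hadamard product with a rank-three completion of the identity matrix, which is the origin of the factor three. Their lower bound for $\mat G_n$ uses the indices $2p$ with $p$ prime; ours extends that argument to all even indices. The fact that identity matrices need only rank three is older~\cite{alon-sign,saul-nmd}, and we included the case $m=1$ of Theorem~\ref{thm:size} for completeness.

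Several ideas in our upper bounds come from the study of Boolean matrices. Polynomial interpolation shows that a Boolean matrix with at most $c$ ones per row has sign rank at most $2c+1$~\cite{afr,chanpuriya}; for Boolean blocks of size $m\times n$, this gives sign rank at most $2\min(m,n)+1$. Hatami \textit{et al}~\cite{hatami} and G\"o\"os \textit{et al}~\cite[Lemma 2.3]{goos} control signs by adding a large multiple of an elementwise square. Applied to the squared difference of block labels, their device would give the bound $r+3$ in Corollary~\ref{cor:additive}, although we have not seen this consequence recorded. Chanpuriya \textit{et al}~\cite{chanpuriya} represent a disjoint union of cliques in rank three by placing clusters of points far apart on a line, and Lemma~\ref{lem:translate} uses the same idea. Nakis \textit{et al}~\cite[Theorem 2.1]{nakis} show that the dimensions needed to represent a graph by inner products and by distances differ by at most two. This is a Boolean counterpart of the first part of Proposition~\ref{prop:compare}. To our knowledge, the lower bounds in Theorem~\ref{thm:main}, the borders that cost no extra dimension in Proposition~\ref{prop:positive} and Lemma~\ref{lem:support}, and the resulting exact formulas are new.

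Some other ingredients are classical. The map in eq.~\eqref{eq:lift} is the lifting used for power diagrams~\cite{aurenhammer}, and latent distances and additive row and column effects are standard in models of networks~\cite{hoff-latent,hoff-additive}. The first half of Lemma~\ref{lem:support} follows the usual proof of Radon's theorem. Factoring a function of $\gcd(i,j)$ through indicators of divisibility is standard in the theory of GCD matrices~\cite{beslin}. Finally, Arav \textit{et al}~\cite{arav} express the minimum rank of a sign pattern with a $1$-separation through small modifications of its parts. Their formula is similar in spirit to Corollary~\ref{cor:sign}, but in their setting the elements outside the parts must remain zero.

\section{Discussion}
\label{sec:discuss}

We have determined the largest possible subzero rank of a block diagonal matrix for every size and number of blocks. We have also shown that the cost of joining blocks is governed by their bordered ranks. It is never more than two dimensions, and it vanishes for positive blocks of rank at least three. The completions that achieve our bounds are explicit, requiring only factorizations of the individual blocks, changes of coordinates, and translations.

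Several questions remain. When fewer than three blocks attain the largest bordered rank, Theorem~\ref{thm:main} may leave up to three possible values for the subzero rank, and we do not have a formula that decides among them. Our constructions also make no attempt to keep the negative elements small, and it would be useful to understand the tradeoff between their size and the rank. Finally, matrices of real data are at best approximately block diagonal. For these one could fit the model in eq.~\eqref{eq:distance} to each cluster, translate the clusters apart, and use the result to initialize an iterative solver. We have not tested this procedure.

\end{document}
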